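# Collaborating With Strangers Who Take Turns Lying

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle showed that if an $\alpha$ fraction of $n$ players have the same grades for $m$ objects, then these players can learn all their grades in $O(\frac{\log n}{\alpha}\lceil\frac mn\rceil)$ steps of one probe each. Their algorithm keeps no record of who lied. It therefore works even if the truthful $\alpha$ fraction changes in every step, by a schedule fixed in advance.

We determine the optimal time in this setting up to an absolute constant factor, for all $n$, $m$ and $\alpha\le 1/2$, with shared randomness and error probability $1/n$. For example, if $m=\lfloor n/\ln^2 n\rfloor$, the time is $\Theta(\alpha^{-2}\log\log n)$ when $1/\alpha\le(\log n)^{0.99}$, and $\Theta(\alpha^{-1}\log n)$ when $\log n\le1/\alpha\le n^{0.99}$. For fixed $\alpha\le1/2$ and $m\le n/\ln^2 n$ we find the optimal time up to an additive constant. We also prove a trade-off between steps and probes when the liars are chosen adaptively.

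## 1 Introduction

A person who reads reviews does not know which reviewers share his taste. Nor does he know whether a reviewer who was candid yesterday is candid today, since accounts can be stolen, rented and returned. A recommendation system is therefore safer if it needs only that enough of the *current* reports are truthful.

Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle [4] studied collaboration among strangers in the following model. Each of $n$ players wants to know his grades for $m$ objects. In one step he can probe one object and write on a public billboard. Players with identical grades form a *type*. The main result of [4] is an algorithm, called $\mathcal D$, by which any type with at least $\alpha n$ members learns its grades in $O(\frac{\log n}{\alpha}\lceil\frac mn\rceil)$ steps. This is within a factor of $O(\log n)$ of the lower bounds given there.

**Operation without reputation.** The sequential algorithm of [4] permanently disqualifies a player after one wrong vote. Algorithm $\mathcal D$ only counts votes. Its analysis needs each of certain random groups to contain an $\alpha/2$ fraction of truthful members of the type *at the moment when the group posts*. So, when run in lockstep, $\mathcal D$ remains correct if a different set of $\alpha n$ members is truthful in each step, provided that these sets are independent of the random groups. We ask how far $\mathcal D$ can be accelerated while keeping this guarantee.

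### 1.1 Lower bounds

Throughout, $k=\lfloor1/\alpha\rfloor$. The arguments in [4] give a lower bound of order $km/n+k$, or $m$ if that is smaller. For error probability $1/n$, a routine sampling argument raises the first term to $k(m/n)\ln n$ (Lemma 3.5). These bounds do not explain why $\mathcal D$ should spend $k$ steps on each of logarithmically many levels when players outnumber objects.

Our new bound comes from the following scenario. Everybody likes exactly one object, and the adversary hides it in a shrinking random set of *suspects*. If a player has probed fewer than $k$ of the current suspects, there are at most $k$ stories that he could tell. When he is truthful only with probability $1/k$, the adversary can choose his lies so that his post says nothing about which suspect is the real one. Progress thus requires a player who has probed $k$ objects that are all still suspects. These probes take $k$ steps, and the early ones tend to become useless in the meantime. This obstacle turns out to account for the whole remaining gap.

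### 1.2 Our results

The first two results concern $\alpha\le1/2$, liars who change by a schedule fixed in advance, shared randomness, and error probability $1/n$.

First, the optimal number of steps is $\Theta(B)$, with absolute constants (Theorem 4.4), where

$$
B=\min\Big\{m,\ \frac{km\ln n}{n}+k+\Phi\Big\},\qquad
\Phi=k^2\ln\Big(1+\frac{\ln(1+m/k)}{k+\ln(1+n/m)}\Big).
$$

In particular, $\mathcal D$ is optimal whenever $n^{\varepsilon}\le m\le n$ and $\log n\le k\le m^{1-\varepsilon}$, for a fixed $\varepsilon>0$. In contrast, for constant $\alpha$ and $m\le n/\ln n$, $O(\log\log n)$ steps suffice.

Second, for fixed $\alpha$ and $m\le n/\ln^2n$, the optimal number of steps is

$$
\log_\lambda\frac{\ln n}{\ln(n/m)}\pm O(1),\qquad\text{where}\quad \lambda^{-1}+\dots+\lambda^{-k}=k-1
$$

(Theorem 5.2). For $1/3<\alpha\le1/2$, the base $\lambda$ is the golden ratio. The theorem also covers several probes per step. For instance, with $m=n$ and $\lceil\ln^2n\rceil$ probes per step, the optimum is $\log_{k/(k-1)}(\ln n/\ln\ln n)\pm O(1)$ steps.

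Third, suppose that the liars are chosen during the execution, and that the adversary controls their coins. For any fixed $0<\alpha<1$ and large $n$, finishing in $T\le n$ steps then requires $\Omega(m^{1/T}/T^2)$ probes per step (Theorem 6.3). The last example now takes $\Theta(\log n/\log\log n)$ steps. The earlier round lower bound for this kind of adversary covers a single round [3].

Our algorithms also work in the original model of [4]. Our new lower bounds need the set of liars to change.

**Paper organization.** Section 2 defines the model, and Section 3 proves the lower bounds for fixed schedules. Sections 4 and 5 give the matching algorithms. Section 6 treats adaptive schedules. Earlier work is discussed in Section 7, and open problems in Section 8.

## 2 Model

There are $n\ge3$ players and $m\ge1$ objects, and each player has an unknown *preference vector* in $\{0,1\}^m$. Fix a vector $v$, and let $G$ be the set of players who have it. The parameter $\alpha$ is known. Except in Section 6, $1/n\le\alpha\le1/2$.

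In a *step*, each player makes up to $q$ *probes*, each revealing one entry of his own vector. He then composes a *post*, which is an arbitrary string. Posts appear on the billboard under the identities of their authors. After the last step each player outputs a vector. An *algorithm* specifies these actions as functions of the player's probe results, the billboard, a shared random tape, and private coins. The time measure of [4] is the case $q=1$.

A *schedule* is a sequence $H_1,H_2,\ldots$ of subsets of $G$, each of size at least $\alpha n$. In step $t$ the posts of $H_t$ appear as composed. All other posts are chosen by an adversary who sees the entire execution. Only posts are affected: every player in $G$ continues to probe and compute as prescribed. The preferences and the schedule are fixed before any of the algorithm's random bits are drawn. The model of [4] has $H_t=G$ for all $t$.

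An algorithm is *correct* if, for all such preferences, schedules and adversaries, all players in $G$ output $v$ with probability at least $1-1/n$. Let $T_q(n,m,\alpha)$ be the least number of steps of a correct algorithm. It is at least 1, nondecreasing in $m$, and nonincreasing in $\alpha$.

For $1\le i\le k$ put $d_i=\lceil i/q\rceil$, and let $\lambda=\lambda(k,q)>1$ be the solution of

$$
\sum_{i=1}^k\lambda^{-d_i}=k-1. \tag{1}
$$

For $q\ge k$ we have $\lambda=k/(k-1)$, so for each $k$ only finitely many values of $\lambda$ occur. We write $\mathbf e_i$ for the $i$th unit vector and $\mathbf e_0$ for the zero vector.

We use two standard tail bounds, valid for sampling with or without replacement [8]. If $X$ counts successes in $s$ samples, then $\mathbf P[X\le\mathbf EX/2]\le e^{-\mathbf EX/8}$ and $\mathbf P[X\le \mathbf EX-\delta s]\le e^{-2\delta^2s}$.

## 3 Lower Bound

In this section we describe one adversary and derive our new bounds by choosing its parameters.

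### 3.1 Description of the adversary

Fix an algorithm with $T$ steps. The adversary's parameters are an integer $\kappa\ge2$, a number $0<\beta<1$, and reals $m\ge a_0\ge\dots\ge a_T\ge\kappa$. Put

$$m_t=\lceil a_t\rceil,\qquad \beta'=\min\Big\{\beta,\frac{1-\beta}{\kappa-1}\Big\}.$$

Let $S_0=\{1,\dots,m_0\}$, let $S_t$ be a uniformly random $m_t$-subset of $S_{t-1}$, and let $i^*$ be uniform in $S_T$. Every player has the vector $\mathbf e_{i^*}$. The set $H_t$ contains player 1, and contains each other player independently with probability $\beta$.

Given the billboard and the random bits of player $j$, his *$i$-run* is what he would do if his probes were answered according to $\mathbf e_i$. Let $L_j^t$ be the set of objects of $S_t$ that his 0-run probes in steps $1,\dots,t$. His *true label* in step $t$ is $i^*$ if $i^*\in L_j^t$, and 0 otherwise. The $i^*$-run and the 0-run agree until $i^*$ is probed. Hence the post that he actually composes is the post of the run named by his true label.

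Define a distribution $\mu_j^t$ on the labels $L_j^t\cup\{0\}$ as follows.

- If $|L_j^t|<\kappa$, each label in $L_j^t$ has probability $\beta'$. Label 0 has the remaining probability, which is at least $\beta$.
- If $|L_j^t|\ge\kappa$, we call $j$ *overloaded*, and label 0 has probability 1.

For $j\notin H_t$, the adversary subtracts $\beta$ from the mass of the true label in $\mu_j^t$, stopping at zero, and normalizes. It draws a label from the result and publishes the post of the corresponding run.

The preferences and the sets $H_t$ are independent of the algorithm's random bits. So under a correct algorithm, player 1 succeeds with probability at least

$$
1-1/n-\mathbf P[\,|H_t|<\alpha n\text{ for some }t\le T\,]. \tag{2}
$$

### 3.2 Analysis of the adversary

We compare the execution with a *reference experiment*. In it, player 1 follows his 0-run, and the label of each other player $j$ in step $t$ is drawn independently from $\mu_j^t$.

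Let $\mathcal F_t$ consist of all random bits of the algorithm, the sets $S_0,\dots,S_t$, and the labels of steps $1,\dots,t$. The reference experiment has three properties.

- The probes of all 0-runs in step $t$ are determined by $\mathcal F_{t-1}$.
- Given $\mathcal F_{t-1}$, the set $S_t$ is a uniform $m_t$-subset of $S_{t-1}$.
- Given $\mathcal F_t$, the object $i^*$ is uniform in $S_t$.

Each player has $q$ *slots* for probes in every step.

**Lemma 3.1** *Fix a player and $\kappa$ of his slots, lying in steps $t_1,\dots,t_\kappa\le t$. In the reference experiment, the probability that his 0-run probes $\kappa$ distinct members of $S_t$ in these slots is at most $3\prod_{l}a_t/a_{t_l-1}$.*

**Proof:** Let $c_r$ be the number of chosen slots in steps $1,\dots,r$. Let $A_r$ be the event that these $c_r$ slots hold distinct members of $S_r$. Their contents are determined by $\mathcal F_{r-1}$. Any $c_r$ distinct objects all belong to $S_r$ with conditional probability at most $(m_r/m_{r-1})^{c_r}$. Since $A_r\subseteq A_{r-1}$,

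$$\mathbf P[A_t]\le\prod_{r=1}^t(m_r/m_{r-1})^{c_r}=\prod_{l=1}^\kappa\frac{m_t}{m_{t_l-1}}.$$

Rounding costs a factor of at most $(1+1/\kappa)^\kappa<3$. ∎

Let $E_t$ be the sum of $\prod_l a_t/a_{t_l-1}$ over all sets of $\kappa$ slots among the $qt$ slots of steps $1,\dots,t$.

**Lemma 3.2** *Against the adversary, player 1 outputs $\mathbf e_{i^*}$ with probability at most*

$$
q\sum_{t=0}^T\frac1{a_t}\;+\;(\beta-\beta')\frac{nqT^2}{a_T}\;+\;3\kappa\sum_{t=1}^T\frac{nE_t}{a_t}. \tag{3}
$$

**Proof:** Run the execution and the reference experiment with the same sets $S_t$, the same $i^*$, and the same random bits of the algorithm. Suppose that their billboards agree before step $t$.

Consider $j\ne1$, and let $p$ be the mass of his true label in $\mu_j^t$. The event $j\in H_t$ is independent of the past. So his label in the execution has distribution exactly $\mu_j^t$ if $p\ge\beta$, and otherwise is at total variation distance $\beta-p$ from it. This distance is 0 if $i^*\notin L_j^t$. It is at most $\beta-\beta'$ if $j$ is not overloaded. Couple the labels so that they differ with probability equal to this distance.

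Player 1 can succeed only if a pair of labels differs while the earlier billboards agree, or if in the reference experiment he probes $i^*$ or outputs $\mathbf e_{i^*}$. The latter event has probability at most $\sum_{t=1}^Tq/m_{t-1}+1/m_T$, which gives the first term of (3).

To bound the former event, we sum the expected distances in the reference experiment over $j$ and $t$. We have $\mathbf P[i^*\in L_j^t]\le qT/a_T$, which gives the second term. If $j$ is overloaded and $i^*\in L_j^t$, then some $\kappa$ of his slots hold distinct members of $S_t$, one of which is $i^*$. Given $\mathcal F_t$, any $\kappa$ members of $S_t$ include $i^*$ with probability $\kappa/m_t$. Lemma 3.1 and a union bound give the third term. ∎

Our first choice of parameters is for constant $\alpha$.

**Lemma 3.3** *Fix $\alpha\le1/2$. Let $m\le qn/\ln^2n$ and $\rho=nq^2/m$. Then*
$$T_q(n,m,\alpha)\ge\log_\lambda\Big(1+\frac{\ln n}{\ln\rho}\Big)-O_\alpha(1).$$

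**Proof:** We may assume that $n$ is large. Note that $\rho\ge q\ln^2n$. Set

$$\kappa=k,\qquad\beta=\frac1k+n^{-1/3},\qquad\Delta=(2k+2)\ln\rho,\qquad a_t=n\,e^{\Delta-2\Delta\lambda^t}.$$

Let $T$ be the largest integer with $2\Delta\lambda^T\le\frac14\ln n$. If $T<1$, then $\ln n/\ln\rho=O_\alpha(1)$ and there is nothing to prove. Otherwise it suffices to exclude algorithms with $T$ steps.

We have $a_0\le n/\rho\le m$ and $a_T\ge qn^{3/4}$. Also $T=O_\alpha(\log\log n)$, so $T\le\rho$. Since $\beta-\beta'\le2n^{-1/3}$, the first two terms of (3) are $o(1)$.

Among any $k$ slots of steps $1,\dots,t$, the $i$th latest lies in step $t+1-d_i$ or earlier. Hence each summand of $nE_t/a_t$ is at most

$$
\frac n{a_t}\prod_{i=1}^k\frac{a_t}{a_{t-d_i}}
=\exp\Big(-\Delta+2\Delta\lambda^t\Big(1-k+\sum_i\lambda^{-d_i}\Big)\Big)=e^{-\Delta},
$$

by (1). The third term of (3) is therefore at most $3kT(qT)^ke^{-\Delta}\le3k/\rho=o(1)$.

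On the other hand, $\alpha\le1/k$, so (2) is at least $1-1/n-Te^{-2n^{1/3}}=1-o(1)$. Thus no algorithm with $T$ steps is correct. ∎

The second choice gives constants that do not depend on $\alpha$.

**Lemma 3.4** *Let $\alpha\le1/40$, $\alpha n\ge8\ln n$ and $m\le n$. Then $T_1(n,m,\alpha)=\Omega(\min\{m,k+\Phi\})$.*

**Proof:** Let $\kappa$ be the largest even integer not exceeding $1/(2\alpha)$. Then $20\le\kappa\le2k/3$ and $\kappa=\Theta(k)$. We use the adversary twice, each time with $\beta=\beta'\ge2\alpha$ and $T\le n$. In both cases the second term of (3) vanishes, and (2) is at least $1-1/n-ne^{-\alpha n/4}\ge1-2/n>1/2$.

First let $\kappa'=\min\{m,\kappa\}$. If $\kappa'\ge8$, use $\kappa'$ in place of $\kappa$, with $\beta=1/\kappa'$, all $a_t=m$, and $T=\lfloor\kappa'/4\rfloor-1$. All $E_t$ vanish, so (3) is at most $1/4$. Thus $T_1=\Omega(\min\{m,k\})$, which also holds trivially if $\kappa'<8$. This proves the lemma for $m<2k$.

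Now let $m\ge2k$. Set

$$\beta=\frac1\kappa,\qquad \Delta=\kappa+\ln\frac nm,\qquad w_t=\Delta\, e^{40t/\kappa^2},\qquad a_t=m\,e^{\Delta-w_t}.$$

The largest $T$ with $a_T\ge\kappa$ is

$$T=\Big\lfloor\frac{\kappa^2}{40}\ln\Big(1+\frac{\ln(m/\kappa)}{\Delta}\Big)\Big\rfloor\le m .$$

Since $m/\kappa\ge1+m/k$, we have $T+1=\Omega(\Phi)$. It remains to show that (3) is small.

As $w_t-w_{t-1}\ge40/\kappa$, we have $a_t/a_{t-1}\le e^{-40/\kappa}$. The first term of (3) is thus at most $(1+\kappa/40)/\kappa<0.08$.

For $t<\kappa$ we have $E_t=0$. For $t\ge\kappa$, $E_t$ is the $\kappa$th elementary symmetric polynomial in the numbers $y_i=a_t/a_{t-i}\le1$, $1\le i\le t$. Let $g=\kappa/2$. Then

$$y_g=\exp\big(-w_t(1-e^{-20/\kappa})\big)\le e^{-10w_t/\kappa},\qquad y_{g+i}\le y_g\,e^{-40i/\kappa}.$$

Taking $z=1/y_g\ge1$, we get

$$
E_t\le z^{-\kappa}\prod_{i=1}^t(1+zy_i)\le z^{-\kappa}(2z)^g e^{\kappa/40}=(2y_g)^ge^{\kappa/40}\le e^{\kappa-5w_t}.
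$$

Finally, $n/a_t=e^{w_t-\kappa}$ and $w_t\ge\kappa+40t/\kappa$. So the third term of (3) is at most $3\kappa\sum_{t\ge1}e^{-4w_t}\le\kappa^2e^{-4\kappa}<0.01$. ∎

For completeness we include the sampling bound, which needs no lies.

**Lemma 3.5** $T_1(n,m,\alpha)=\Omega(\min\{m,\,k(m/n)\ln n\})$.

**Proof:** Let $\tau=T_1/m$, and assume $\tau\le1/100$, so that $m\ge100$. Run an optimal algorithm with all preferences zero and all posts truthful. Pick a uniform object $i$. Independently, let $G$ consist of player 1 and $\lceil\alpha n\rceil-1$ random other players.

With probability at least $1-\frac14-\tau-\frac1m>\frac23$, at most $4\tau n$ players probe $i$, and player 1 neither probes $i$ nor outputs $\mathbf e_i$. Given this, no member of $G$ probes $i$ with probability at least $(1-8\tau)^{\alpha n}\ge e^{-10\tau\alpha n}$. In that case, changing the vectors of $G$ to $\mathbf e_i$ leaves the execution unchanged, and player 1 errs. Hence $\frac23e^{-10\tau\alpha n}\le1/n$, and $\tau=\Omega(k\ln n/n)$. ∎

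Together, the lemmas give the general lower bound.

**Theorem 3.6** *For all $n\ge3$, $m\ge1$ and $1/n\le\alpha\le1/2$, we have $T_1(n,m,\alpha)=\Omega(B)$.*

**Proof:** If $\alpha n<8\ln n$, Lemma 3.5 gives $\Omega(m)$. If $m>n$, then $k+\Phi\le k+k\ln(1+m)=O(k(m/n)\ln n)$, and Lemma 3.5 again suffices. In the remaining cases, if $\alpha\le1/40$, combine Lemmas 3.4 and 3.5.

So let $\alpha>1/40$ and $m\le n$. Then $k=O(1)$, and by Lemma 3.5 it is enough to show $T_1=\Omega(1+\Phi)$. Let $m'=\min\{m,\lfloor n/\ln^2n\rfloor\}$. Monotonicity and Lemma 3.3, applied with $\alpha=1/2$, give

$$T_1=\Omega\Big(1+\ln\Big(1+\frac{\ln n}{\ln(n/m')}\Big)\Big).$$

If $m'=m$, this is $\Omega(1+\Phi)$ by the definition of $\Phi$. Otherwise it is $\Omega(1+\ln\ln n)$, while $\Phi=O(1+\ln\ln n)$. ∎

### 3.3 Notes

**Finding one object.** Lemmas 3.3 and 3.4 hold for a much easier task. There is just one good object, and one player, who never lies, has to name it with probability $1/2$.

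**Random schedules.** The adversary does not exploit the freedom to choose who lies. Apart from player 1, each player is truthful in each step independently, with the same probability.

## 4 Parallel Algorithm

In this section we give an algorithm $\mathcal P$, with $q=1$, that matches Theorem 3.6.

### 4.1 Description of Algorithm $\mathcal P$

A set $R\subseteq X$ of objects is a *key* of $X$ if the public information specifies a function that maps $v|_R$ to $v|_X$. A key of a key is again a key. The algorithm shrinks a key of the set of all objects until everybody can afford to probe it.

Keys are obtained from Bondy's theorem [5]: *any $r$ distinct vectors remain distinct when restricted to some set of at most $r-1$ coordinates.* (Repeatedly add a coordinate that separates two vectors not yet separated.) Thus a public list of at most $K$ *candidates* that contains $v|_X$ yields a key of $X$ with fewer than $K$ objects. All players select it by the same rule.

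Using the shared tape, the players form $N=\lfloor n/s\rfloor$ disjoint random *teams* of size $s$. A string is *popular* in a team, in a given step, if more than $s/(K+1)$ of its members post it. At most $K$ strings can be popular. In this section $K=\lceil2/\alpha\rceil$ and $s=\lceil32\ln n/\alpha\rceil$. The algorithm appears in Figure 1.

> **Subroutine READ$(X)$:** One team probes all of $X$ and then posts the results. The candidates are the popular vectors. Return a key.
>
> **Subroutine TEST$(X)$:** If $|X|\le K$, return $X$. Otherwise, for each $K$-subset of $X$, a separate team probes the subset and then posts the results. A vector on $X$ is a candidate if its restriction to every $K$-subset is popular in that subset's team. Return a key.
>
> **Algorithm $\mathcal P$:**
>
> 1. If $m\le K$ or $N=0$, probe all objects and stop.
> 2. Let $M$ be the largest power of 2 not exceeding $\min\{N,m/K\}$. Split the objects into $M$ nearly equal blocks and READ them in parallel. Let $R$ be the union of the keys.
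> 3. While $M>1$, spend $2K$ steps on the following.
>    - (a) Let $u=\log_2(N/M)$ and $g=\min\{M,\,2^{\max\{1,\lfloor u/K\rfloor-2\}}\}$.
>    - (b) Split $R$ into $M/g$ blocks of at most $gK$ objects. In parallel, READ them if $g=2$, and TEST them otherwise.
>    - (c) Let $R$ be the union of the keys, and let $M\leftarrow M/g$.
> 4. Probe all objects of $R$, and decode the output.

*Figure 1: Algorithm $\mathcal P$. It maintains $|R|\le KM$.*

### 4.2 Analysis of Algorithm $\mathcal P$

Call a team *sound* in step $t$ if more than $s/(K+1)$ of its members belong to $H_t$. The true results of a sound team's probes are popular.

**Lemma 4.1** *For any fixed set of at most $n^2$ steps, with probability at least $1-1/n$ all teams are sound in all of these steps. The same holds for $K=k$ and $s=\lceil2\ln n/(\alpha-\frac1{k+1})^2\rceil$.*

**Proof:** A team is a uniform $s$-set independent of $H_t$. By the tail bounds of Section 2, in either case it is unsound with probability at most $n^{-4}$. There are at most $n$ teams. ∎

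Algorithm $\mathcal P$ posts in at most $1+\log_2n$ steps, whose times are known in advance. We condition on soundness in these steps.

**Lemma 4.2** *Every call to READ or TEST returns a key of at most $K$ objects, and there are enough teams for the parallel calls.*

**Proof:** By soundness, $v|_X$ is a candidate. READ has at most $K$ candidates. If TEST had $K+1$ candidates, then by Bondy's theorem their restrictions to some $K$-subset would be distinct. That subset's team would have $K+1$ popular strings, which is impossible.

The calls to READ use at most $M\le N$ teams at a time. When TEST is called, $4g\le2^{u/K}$. So the number of teams needed is at most $\frac Mg\binom{gK}{K}\le M(4g)^K\le M2^u=N$. ∎

**Lemma 4.3** *Algorithm $\mathcal P$ takes $O(k(m/n)\ln n+k+\Phi)$ steps.*

**Proof:** The claim is immediate if the algorithm stops in Line 1. Otherwise $N=\Omega(n/(k\ln n))$, and Lines 2 and 4 take $O(m/N+K)$ steps. Let $M_0$ and $u_0$ be the initial values of $M$ and $u$.

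For $y\ge0$ we have $\max\{1,\lfloor y\rfloor-2\}\ge(1+y)/5$. So every iteration except the last multiplies $K+u$ by at least $1+\frac1{5K}$. The total increase of $u$ is $\log_2M_0$. Hence Line 3 takes at most

$$2K+12K^2\ln\Big(1+\frac{\log_2M_0}{K+u_0}\Big) \tag{4}$$

steps. We show that (4) is $O(k+\Phi)$. Since $k\le n$ and $M_0\le n$, we may assume that $n$ is large.

Let $\ell=\ln(1+n/m)$. From $M_0\le\min\{N,m/K\}$ we get $\log_2M_0=O(\ln(1+m/k))$ and $u_0\ge\max\{0,\ell-\ln\ln n-O(1)\}$. If $k+\ell\ge4\ln\ln n$, then $K+u_0=\Omega(k+\ell)$, and the claim follows. Otherwise $\ln(1+m/k)=\Omega(\ln n)$, so $\Phi=\Omega(k^2\ln\ln n)$, whereas (4) is $O(k^2\ln\ln n)$. ∎

Probing everything takes $m$ steps. Thus Lemmas 4.1–4.3 and Theorem 3.6 give our first main result.

**Theorem 4.4** *For all $n\ge3$, $m\ge1$ and $1/n\le\alpha\le1/2$, with absolute constants,*

$$
T_1(n,m,\alpha)=\Theta\left(\min\Big\{m,\ \frac{km\ln n}{n}+k+k^2\ln\Big(1+\frac{\ln(1+m/k)}{k+\ln(1+n/m)}\Big)\Big\}\right).
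$$

## 5 Pipelined Algorithm

To match Lemma 3.3 up to an additive constant, the key must shrink in every step. A team therefore has to begin its $k$ probes before the key that it is to test is known.

### 5.1 Description of Algorithm $\mathcal Q$

Fix $\alpha\le1/2$. Let $m\le qn/\ln^2n$, $\rho=nq^2/m$ and $\rho'=\min\{\rho,n\}\ge\ln^2n$. Constants in this section depend on $\alpha$. We assume that $n$ is large, since otherwise all objects can be probed in $O(1)$ steps. We use the second choice of teams in Lemma 4.1, so $K=k$ and $N=\Theta(n/\log n)$.

**Preparation.** Split the objects into $\lceil m/q\rceil\le N$ blocks of size at most $q$, and READ them in one step. Do the same to the union of the keys. This gives a key $R_0$ of all objects, with

$$|R_0|\le k\big\lceil k\lceil m/q\rceil/q\big\rceil\le3k^2n/\rho'.$$

Let $M$ be the least power of 2 that is at least $3k^2n/\rho'$, and put

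$$A=\log_2\frac{N}{k^{k+1}M}-k.$$

Since $N/M=\Omega(\rho'/\log n)=\Omega(\sqrt{\rho'})$, we have $A\ge\frac13\log_2\rho'$. Define

$$x_t=\min\{\log_2M,\ \lfloor A(\lambda^t-1)\rfloor\}\quad(t\ge0),\qquad x_t=0\quad(t<0).$$

Let $J$ be the first $t$ with $x_t=\log_2M$. Place the objects of $R_0$ in a row of $M$ positions, some of them empty. Cut the row into consecutive intervals of length $2^{x_t}$, called the *blocks of level $t$*.

**The pipeline.** Number the next steps $2-k,\dots,J$. The algorithm computes keys $R_0\supseteq R_1\supseteq\dots\supseteq R_J$, where $R_t$ is known at the end of step $t$ and has at most $k$ objects in each block of level $t$. Put $R_t=R_0$ for $t<0$. The teams are divided into $k$ shifts of $\lfloor N/k\rfloor$ teams. Shift $t\bmod k$ handles level $t$, as shown in Figure 2.

> **Level $t$**, for $1\le t\le J$. For each block $X$ of level $t$:
>
> 1. Assign a team, in advance, to each sequence $(r_1,\dots,r_k)$ with $1\le r_i\le k\,2^{x_t-x_{t-d_i}}$.
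> 2. For each $i$, in step $t+1-d_i$ the team probes the $r_i$th object of $X\cap R_{t-d_i}$, if there is one. In step $t$ it posts its results.
> 3. A vector on $X\cap R_{t-1}$ is a candidate if its values on every $k$-tuple from this set, with repetitions allowed, are popular in the team that probed that tuple.
> 4. Let $X\cap R_t$ be a set of fewer than $k$ objects that separates the candidates.
>
> **After level $J$:** Probe all objects of $R_J$, and decode the output.

*Figure 2: The pipeline of Algorithm $\mathcal Q$.*

### 5.2 Analysis of Algorithm $\mathcal Q$

**Lemma 5.1** *Suppose that all teams are sound whenever they post. Then the pipeline can be executed with $q$ probes per player per step, and each $R_t$ is a key of all objects.*

**Proof:** We use induction on $t$. The set $R_{t-d_i}$ is known before step $t+1-d_i$, and it has at most $k2^{x_t-x_{t-d_i}}$ objects in $X$. It contains $R_{t-1}$, so every $k$-tuple from $X\cap R_{t-1}$ is probed by some team. As in Lemma 4.2, the true vector is a candidate and there are at most $k$ candidates. Hence $R_t$ is a key of $R_{t-1}$.

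At most $q$ indices $i$ have the same $d_i$. Level $t$ uses only steps $t+1-k,\dots,t$, so the levels handled by one shift do not overlap.

It remains to count teams. For every integer $r<J$ we have $x_r\ge A(\lambda^r-1)-1$. By (1),

$$
(k-1)x_t-\sum_ix_{t-d_i}\le(k-1)A(\lambda^t-1)-\sum_i\big(A(\lambda^{t-d_i}-1)-1\big)=A+k.
$$

So the number of teams needed for level $t$ is

$$\frac M{2^{x_t}}\prod_{i=1}^kk\,2^{x_t-x_{t-d_i}}\le k^kM\,2^{A+k}=N/k .\qquad∎$$

This brings us to the second main result.

**Theorem 5.2** *Fix $\alpha\le1/2$. For all $q\ge1$ and $m\le qn/\ln^2n$, with $\lambda$ defined by (1),*

$$T_q(n,m,\alpha)=\log_\lambda\Big(1+\frac{\ln n}{\ln(nq^2/m)}\Big)\pm O_\alpha(1).$$

**Proof:** The lower bound is Lemma 3.3. Algorithm $\mathcal Q$ is correct by Lemmas 4.1 and 5.1. Level $J$ has a single block, so $|R_J|\le k$, and the algorithm takes at most $J+2k+1$ steps. Finally, $J\le\lceil\log_\lambda(1+(\log_2M)/A)\rceil$, and

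$$\frac{\log_2M}{A}\le\frac{3\ln n}{\ln\rho'}\le3\Big(1+\frac{\ln n}{\ln\rho}\Big).\qquad∎$$

### 5.3 Notes

**The original model.** Algorithms $\mathcal P$ and $\mathcal Q$ post nothing but probe results, so they run in the model of [4]. The keys depend only on public information. One execution therefore serves all types of popularity at least $\alpha$.

**Grades and confidence.** Both algorithms work for grades from any set. Multiplying $s$ by a constant reduces the error probability to $n^{-c}$, for any fixed $c$.

## 6 Adaptive Schedules

We now show that it matters when the schedule is chosen. An *adaptive* adversary selects $H_t$ at the start of step $t$. It knows the whole shared tape and all private coins of earlier steps. The players of $H_t$ then toss fresh private coins, while the adversary sets the coins and posts of the others for that step. In this section $0<\alpha<1$ is fixed, and $T\le n$.

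**Lemma 6.1** *For large $n$, a $T$-step algorithm that is correct against adaptive adversaries has $q=\Omega_\alpha(m^{1/T}/T^2)$.*

**Proof:** Put

$$\beta=\alpha^{1/3},\qquad\theta=\frac1\beta-1,\qquad b=\Big\lceil\Big(1+\frac{20}{\theta(1-\beta)}\Big)qT^2\Big\rceil.$$

It suffices to derive a contradiction from $m\ge20b^T$. Choose $S_t$ and $i^*$ as in Section 3, with $|S_t|=20b^{T-t}$, and give everybody the vector $\mathbf e_{i^*}$.

The set $L_j^t=L_j^t(\omega)$ now depends on the coins $\omega$ of player $j$ in step $t$. Let $\bar L_j$ be its expected size over fair coins, given the past and $S_t$. Call $j$ *light* if $\bar L_j\le\theta$, and *heavy* otherwise. For a light player, define a distribution $\nu$ on pairs of coins and labels by

$$\nu(\omega,i)=\beta\,\mathbf P[\omega]\quad\text{for }i\in L_j^t(\omega),\qquad \nu(\omega,0)=(1-\beta\bar L_j)\,\mathbf P[\omega]\ge\beta\,\mathbf P[\omega].$$

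Let $\pi$ be the distribution of fair coins together with the resulting true label. Then $\nu\ge\beta\pi$, whatever $i^*$ is.

The adversary always puts player 1 in $H_t$. Every other light player joins $H_t$ independently with probability $\beta$. If he does not join, his coins and label are drawn from $(\nu-\beta\pi)/(1-\beta)$. The remaining heavy players stay outside $H_t$, with fair coins and label 0.

Ignore the size of $H_t$ for the moment, and let player 1 follow his 0-run. The pair of every other light player then has distribution $\nu$. So the coins and billboard through step $t$ depend on the hidden choices only through $S_0,\dots,S_t$. It follows that player 1 probes $i^*$ with probability at most $qT/(20b)\le1/20$, and outputs $\mathbf e_{i^*}$ with probability at most $1/20$.

It also follows, by averaging over $S_t$, that $\mathbf E\bar L_j\le qT/b$. By Markov's inequality, more than $(1-\beta)n$ players are heavy in step $t$ with probability at most $qT/(b\theta(1-\beta))\le1/(20T)$. Otherwise $|H_t|$ has conditional mean at least $\beta^2n=\alpha^{2/3}n$, and it falls below $\alpha n$ with probability $e^{-\Omega(n)}$.

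The actual adversary gives up, and makes everybody truthful, if it draws an $H_t$ that is too small. The actual execution agrees with the one just analyzed until this happens or player 1 probes $i^*$. So player 1 succeeds with probability at most $3/20+o(1)$, a contradiction. ∎

The upper bound is a variant of the sifting method of [3].

**Lemma 6.2** *If $q\ge\max\{4m^{1/T}/\alpha,\ 64m\ln n/(\alpha n)\}$, then $T$ steps suffice against adaptive adversaries.*

**Proof:** Maintain a key $R$, initially the set of all objects. While $|R|>q$, split $R$ into $N=\lceil|R|/q\rceil\le\alpha n/(32\ln n)$ blocks of size at most $q$. Each player probes a privately chosen random block and posts its index and grades. Accept a post if at least $\alpha n/(2N)$ players make it.

The true post for a given block is accepted except with probability $n^{-4}$. At most $2N/\alpha$ posts are accepted altogether. By Bondy's theorem they yield a new key of size at most $2N/\alpha\le4|R|/(\alpha q)\le|R|\,m^{-1/T}$. After at most $T-1$ such steps we have $|R|\le q$, and everybody probes $R$. A union bound over blocks and steps completes the proof. ∎

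The two lemmas give the following trade-off.

**Theorem 6.3** *Fix $0<\alpha<1$, let $n$ be large, and let $T\le n$. Against adaptive adversaries, the number of probes per step needed to finish in $T$ steps is $\Omega(m^{1/T}/T^2)$ and $O(m^{1/T}+(m/n)\log n)$. In particular, for $m=n$ and $q=\lceil\ln^2n\rceil$, the optimal number of steps is $\Theta(\log n/\log\log n)$.*

## 7 Related work

The problem and the billboard model that we use are those of [4]. So is the idea of listing the popular vectors of a random group and separating them with a few probes. Alon et al. [1] extended that work to players whose preferences are only close to one another.

The closest later work is on the Download problem of Augustine et al. [2, 3], in which peers, some of them Byzantine, must learn an array by querying it. The *dynamic* adversary of [3] chooses a new faulty set at the start of every round, knowing all earlier coins. In our notation, for constant $\alpha$ and $m>n$, that paper gives:

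- a two-round protocol with $\tilde O(m/n+\sqrt m)$ queries;
- a protocol with $O(\log m)$ rounds and $\tilde O(m/n)$ expected queries;
- a lower bound for one-round protocols.

A post can contain all of a peer's outgoing messages. So Lemma 6.1 applies to protocols in that model that prescribe at most $q$ queries per round, given that faulty peers may choose their own coins. It shows that the $\sqrt m$ term is necessary for two rounds, and it covers larger numbers of rounds. Faults that move between processors were studied earlier by Ostrovsky and Yung [10].

Meister and Valiant [9] combine reports on small tuples of items when only an $\alpha$ fraction of the reporters is reliable. Their goal is to recover most values from a few verified ones. Our subroutine TEST is in the same spirit, but it uses Bondy's theorem to obtain exact recovery.

Using spare processors to enlarge the blocks in each round is the idea behind L. Valiant's $\Theta(\log\log n)$ bound for finding a maximum by parallel comparisons [12]. For that problem, randomization brings the time down to a constant [11], whereas our bounds hold for randomized algorithms. Trade-offs between rounds and queries for computing OR under random noise were proved by Goyal and Saks [7]. Fibonacci growth from overlapping operations appears in the PRAM algorithm for OR of Cook, Dwork and Reischuk [6].

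## 8 Conclusion and Open Problems

We have determined how far Algorithm $\mathcal D$ can be accelerated while still tolerating liars who change by a fixed schedule. When players sufficiently outnumber objects, a type of constant popularity needs only doubly logarithmic time. For a wide range of types of popularity below $1/\log n$, the logarithmic factor cannot be reduced. We leave the following questions.

- Theorem 5.2 assumes that $\alpha$ is fixed. What is the leading constant when $\alpha$ tends to zero with $n$?
- Our adversary redraws the liars in every step. How does the optimal time change if it may do so only once every $r$ steps?
- Can the factor $T^2$ be removed from Theorem 6.3?
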